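# Driven Geometric Fabrics: Which Bending Terms Can Carry a Rhythm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric fabrics are stable under potentials and damping, and they have been proposed as replacements for the linear system inside a rhythmic movement primitive. That use requires *entrainment*: every periodic force should produce one stable periodic response that attracts all motions. We study this property for smooth, strongly convex energies on $\mathbb R^n$, $n\ge2$, with a quadratic potential and damping proportional to the metric. For a constant Riemannian metric we give an exact classification. A fabric entrains if and only if its bending is a *gyroscopic cascade*, in which each block of velocities is rotated at a rate determined by earlier blocks. Every other bending term has periodic responses with arbitrarily large Floquet exponents, however strong the damping. In the plane this excludes all nonzero bending. The same failure occurs for generic bending of any energy, and for every unbent energy that depends on position. Every non-Riemannian energy fails under sufficiently weak damping. Finally, for a Euclidean metric with isotropic critical damping, we determine up to an absolute constant the force amplitude that all bending terms of a given strength tolerate.

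## I. Introduction

Dynamic movement primitives (DMPs) generate motion by adding a learned, time-dependent force to a linear spring and damper [2]. For rhythmic motion the force is periodic, and linearity draws every initial state to the same periodic response. This property, called entrainment, lets a force fitted to one demonstration reproduce it from anywhere.

Van Wyk et al. [1] introduced *geometric fabrics*, which extend classical mechanical systems by Finsler metrics and by bending forces that do no work. They established a stability theorem by an energy argument. They also proposed using fabrics in place of the linear system of a DMP, expecting periodic forces still to yield stable limit cycles, and left the analysis open [1, Sec. II and App. B-A].

The proposal asks for more than the energy argument gives. Energy controls a single trajectory, whereas entrainment concerns the distance between two. A bending term can separate two trajectories without doing work on either. We show that this happens for all but a small, explicit family.

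For smooth energies with a quadratic potential and metric-proportional damping, this paper:

1. classifies the bending terms of a constant Riemannian metric that entrain, with an answer independent of the damping;
2. gives a pointwise test that rules out generic fabrics and all unbent fabrics with position-dependent energy;
3. shows that weakly damped non-Riemannian fabrics fail whatever their bending; and
4. finds the optimal order of the force bound that restores entrainment for a bent, critically damped Euclidean DMP.

Section III fixes the setting and Section IV states the main theorems. Section V draws consequences for design, including a case in which bending restores entrainment. Section VI gives the force bound and an exactly solvable particle example. The remaining proofs are in the appendices.

## II. Related Work

Later theory of fabrics treats energy regulation and convergence to rest under forcing policies [3]. We know of no earlier analysis of entrainment for fabrics.

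Contraction is the standard sufficient condition for entrainment [4], [5]. Suitable feedforward cascades entrain as well (see [6] for a recent account), and the sufficiency half of our classification follows that familiar pattern. Passivity gives further sufficient conditions for systems with nonlinear damping [7]. In the other direction, Duvall and Sontag [8] constructed a globally exponentially stable system that fails to entrain. They also showed that a Riemannian contraction metric valid for all additive inputs must be constant. Theirs is the closest negative result. Our classification decides entrainment for every member of an infinite-dimensional class, and it assumes no contraction metric or other certificate.

Boundedness of systems with energy-preserving quadratic terms is studied in [9]. Instability of periodic tracking has been shown numerically for a two-link arm under PD control [10]. Two of our mechanisms have classical precedents. Fast oscillation creates an effective stiffness, as in vibrational control [11]. A direction-dependent mass acts on momentum like the asymmetric spring of Lazer and McKenna [12].

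Our proofs use invariant flags and extremal norms from the theory of matrix semigroups [13], [14]. Combining compactness with Mazur–Ulam rigidity to linearize a nonexpansive flow is also a known idea; compare [15].

All forces here depend on time alone. Primitives that transport the forcing term according to the current state, as in [16], are outside our scope.

## III. Background

### A. Driven fabrics

Let $q\in\mathbb R^n$ with $n\ge2$, and write $v=\dot q$. A function is HD$k$ if it is positively homogeneous of degree $k$ in velocity or momentum. A *Finsler energy* is an HD2 function $\mathcal L(q,v)$ that is smooth, with metric $M=\partial^2_{vv}\mathcal L\succ0$, for $v\ne0$. It is *Riemannian* if it is quadratic in $v$. The smoothness assumption excludes metrics with discontinuous gates.

A *bending term* is a $C^1$, HD2 map $f(q,v)$ with $v^\top f=0$. The pair $(\mathcal L,f)$ is a *geometric fabric*, and it is *unbent* if $f=0$.

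Let $M\ddot q+\xi=0$ be the Euler–Lagrange equation of $\mathcal L$. We add a spring $K=K^\top\succ0$, the damper of [1, Sec. V-A] with constant gain $\beta>0$, and a force $u$:

$$M\ddot q+\xi+f=-Kq-\beta M\dot q+u(t).\tag{1}$$

Let $p=Mv$ and let $H(q,p)$ be the Legendre transform of $\mathcal L$. Then (1) reads

$$\dot q=\partial_pH,\qquad \dot p=-F(q,p)-Kq-\beta p+u(t),$$

where $F=\partial_qH+f(q,\partial_pH)$. Its Jacobian is

$$X(q,p)=\begin{pmatrix}\partial_q\partial_pH&A\\-K-\partial_qF&-\beta I-\partial_pF\end{pmatrix},\qquad A=\partial^2_{pp}H=M^{-1}.\tag{2}$$

Here $A$ is HD0, the blocks $\partial_q\partial_pH$ and $\partial_pF$ are HD1, and $\partial_qF$ is HD2. The matrix $X$ is locally bounded. It is continuous for $p\neq0$, and everywhere in the Riemannian case.

### B. Rhythms and entrainment

**Definition III.1.** System (1) *entrains to* a continuous $T$-periodic force if it has a Lyapunov stable $T$-periodic solution that attracts every solution. It *entrains* if this holds for all such forces and all $T>0$.

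A *rhythm* is a smooth periodic curve $q(t)$, required to have nonzero velocity when the energy is not Riemannian. Every rhythm solves (1) for the periodic force obtained by substitution.

Let $\Phi$ be the solution operator of $\dot z=Xz$ over one period $T$ of a rhythm. The rhythm's *exponent* is $T^{-1}\log\rho(\Phi)$, where $\rho$ is the spectral radius. A rhythm with positive exponent is unstable, so the system does not entrain to its force.

## IV. The Limits of Entrainment

### A. Bending a constant metric

A linear change of coordinates reduces any constant Riemannian energy to $\frac12|v|^2$. Given a splitting $\mathbb R^n=V_1\oplus\dots\oplus V_m$, write $q_j$ for the component in $V_j$ and $q_{<j}=(q_1,\dots,q_{j-1})$.

**Definition IV.1 (Gyroscopic cascade).** A bending term is a *gyroscopic cascade* for $K$ if there is an orthogonal splitting into $K$-invariant subspaces such that

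$$f_j(q,v)=\Omega_j(q_{<j},v_{<j})\,v_j,\qquad j=1,\dots,m,$$

where each $\Omega_j$ is skew-symmetric and linear in $v_{<j}$. In particular, $f_1=0$.

**Theorem IV.2 (Classification).** *Let $\mathcal L=\frac12|v|^2$, let $f$ be any bending term, and fix $K\succ0$ and $\beta>0$. The following are equivalent.*

- *(a) System (1) entrains.*
- *(b) The exponents of its rhythms are bounded above.*
- *(c) The term $f$ is a gyroscopic cascade for $K$.*

*Proof.* See Appendix B-A. ∎

There is thus no intermediate case: either every rhythm attracts all motions, or some rhythms are unstable at arbitrarily high rates. Condition (c) involves neither $\beta$ nor the size of $f$. Raising the damping or scaling the bending by a small positive factor therefore does not help.

**Corollary IV.3.** *Let $\mathcal L=\frac12|v|^2$. For $n=2$, only $f=0$ entrains. For $n=3$, the entraining terms are exactly*

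$$f=c(e^\top q)\,(e^\top v)\;e\times v,$$

*where $e$ is a unit eigenvector of $K$ and $c$ is a $C^1$ function.*

*Proof.* The first block has no bending, and a skew matrix on a line is zero. For $n\le3$, a nonzero cascade therefore needs $\dim V_1=1$ and $\dim V_2=2$. ∎

For constant $c$, this is the nonlinearity in Euler's equations for a symmetric top.

### B. Dependence on position

The next test applies to every fabric.

**Theorem IV.4 (Pointwise test).** *Suppose $A(q,p')\,\partial_qF(q,p)$ has a nonzero eigenvalue for some $q$ and some $p,p'\ne0$. Then, for every $K$ and $\beta$, every neighborhood of $q$ contains rhythms with arbitrarily large exponents. The hypothesis holds:*

- *(i) for every unbent fabric whose energy depends on position;*
- *(ii) for each fixed energy, on a set of bending terms that is open and dense for $C^1$ convergence on compact sets.*

*Proof.* See Appendix B-B. ∎

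Part (i) includes every classical mechanical system on $\mathbb R^n$ with nonconstant mass matrix.

### C. Dependence on direction

The preceding instabilities use fast motions. A Finsler metric can cause instability at arbitrarily low speed, because its dependence on direction persists as the system slows.

**Theorem IV.5 (Non-Riemannian metrics).** *Suppose $\mathcal L(q_0,\cdot)$ is not quadratic. For every $K\succ0$ there is $\beta_0>0$ with the following property. For every $0<\beta<\beta_0$ and every bending term, there are rhythms of positive exponent arbitrarily close to rest at $q_0$. If $q_0=0$, their forces can be made arbitrarily small in the supremum norm.*

*Proof.* See Appendix B-C. ∎

Together, the three theorems settle two families completely.

**Corollary IV.6.** *Fix $K\succ0$. A fabric with position-independent energy entrains for all $\beta>0$ if and only if the energy is Riemannian and, in coordinates with $M=I$, the bending is a gyroscopic cascade. An unbent fabric entrains for all $\beta>0$ if and only if its metric is a constant matrix.*

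## V. Designing with Driven Fabrics

### A. Standard components

The attractors of [1] use geometries $\ddot q=-|v|^2\partial\varphi(q)$. Energizing one with $\frac12|v|^2$ gives

$$f=|v|^2\partial\varphi-(v^\top\partial\varphi)\,v.$$

A cascade has a fixed vector $e\ne0$ with $e^\top f\equiv0$. Taking $v\perp e$ gives $e^\top\partial\varphi=0$. Then $(v^\top\partial\varphi)(e^\top v)=0$ for all $v$, so $\partial\varphi=0$. Hence this fabric fails to entrain for every nonconstant smooth $\varphi$.

Entrainment is also lost under the metric-weighted averaging of components. With $M=K=I$ on $\mathbb R^3$, both $2v_1\,e_1\times v$ and $4v_2\,e_2\times v$ are cascades. Their average $(2v_2v_3,\,-v_1v_3,\,-v_1v_2)$ has linearly independent components, so it is not a cascade.

### B. Bending can restore entrainment

Cascades remain sufficient when each block's metric depends on the positions of earlier blocks.

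**Proposition V.1.** *Take a splitting and $C^1$ matrices $\Omega_j$ as in Definition IV.1. Let $\Theta_j(q_{<j})$ be smooth invertible matrices on $V_j$, and put $\nu_j=\Theta_j^{-1}\dot q_j$. The equations $\dot\nu_j=-\Omega_j\nu_j$ define a geometric fabric with energy $\frac12\sum_j|\nu_j|^2$. It entrains for every $\beta>0$.*

*Proof.* See Appendix B-D. ∎

For example, let $K$ be diagonal and let $\mathcal L=\frac12(\dot x^2+\dot y^2/\theta(x)^2)$, with $\theta$ smooth, positive and nonconstant. By Theorem IV.4 the unbent system fails at every damping. The bent fabric

$$\ddot x=0,\qquad \ddot y=(\theta'/\theta)\,\dot x\dot y$$

has the same metric and entrains at every damping.

## VI. A Force Bound and a Particle Example

A designer who needs other bending terms can limit the force instead. The next theorem gives the correct order of that limit.

**Theorem VI.1 (Force bound).** *Let $\mathcal L=\frac12|v|^2$, $K=\omega^2I$ and $\beta=2\omega$. For $\kappa>0$, consider bending terms satisfying*

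$$\|\partial_vf\|\le\kappa|v|,\qquad\|\partial_qf\|\le\kappa^2|v|^2.$$

- *(i) Every such fabric entrains to every continuous periodic force with $\sup|u|\le\omega^2/(20\kappa)$.*
- *(ii) For every $n\ge2$, one such fabric has three distinct periodic responses to a single sinusoidal force of magnitude $65\omega^2/(3\kappa)$.*

*Proof.* Rescaling length and time gives $\omega=\kappa=1$. Part (i) is proved in Appendix B-E.

For (ii), identify the first two coordinates with $\mathbb C$ and leave the others unbent and unforced. Take $f=\frac i2|v|v$, whose unforced paths are circles of radius 2. In the orthonormal frame $(v/|v|,\,iv/|v|)$ its Jacobian is $\frac{|v|}2\left(\begin{smallmatrix}0&-1\\2&0\end{smallmatrix}\right)$, which has norm $|v|$. Drive the particle by

$$\ddot q+\tfrac i2|\dot q|\dot q+2\dot q+q=\tfrac{65}3e^{-6it}.$$

The curve $q=ze^{-6it}$ is a solution exactly when $(18|z|-35-12i)z=65/3$. With $x=18|z|$, such solutions correspond to the positive roots of

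$$x^2\big((x-35)^2+144\big)-390^2=(x-26)(x-30)(x^2-14x-195).$$

There are three, giving circles of radii $13/9$, $5/3$ and $(7+2\sqrt{61})/18$. ∎

## VII. Conclusion

The stability of geometric fabrics does not in general extend to periodic forcing. In the setting of (1) with a constant Riemannian metric, it extends exactly for gyroscopic cascades. For a critically damped Euclidean DMP with bending of strength $\kappa$, the best uniform force guarantee has order $\omega^2/\kappa$.

The classification is not complete for all fabrics. When a position-dependent Riemannian metric is combined with bending, Theorem IV.4 gives a necessary condition and Proposition V.1 a sufficient one, and we have not closed the gap. We also have not classified strongly damped non-Riemannian fabrics.

## Appendix A. Additional Lemmas

A *motion* is a continuous, piecewise $C^1$ curve $\gamma$ on a compact time interval. For non-Riemannian energies we require its velocity to stay away from zero. Its *propagator* $\Phi_\gamma$ is the solution operator of $\dot z=Xz$ along it. A *loop* is a motion that ends at its initial position.

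**Lemma A.1 (Rounding, pauses and kicks).**

*(a) The propagator of a loop of duration $T$ is a limit of propagators of $T$-periodic rhythms that converge uniformly to the loop.*

*(b) For $p\ne0$ and $\tau,s>0$, the matrices*

$$\exp\left[\tau\begin{pmatrix}0&A(q,p)\\-K&-\beta I\end{pmatrix}\right]\quad\text{and}\quad\begin{pmatrix}I&0\\-s\,\partial_qF(q,p)&I\end{pmatrix}$$

*are limits of propagators of loops based at $q$ that shrink to $q$. The durations tend to $\tau$ and $0$, respectively. We call these limits a pause and a kick.*

*Proof.* (a) Mollify the periodic extension of the loop. The velocities stay bounded and converge away from the corners. Since $n\ge2$, an arbitrarily $C^1$-small perturbation removes any zeros of the velocity. The matrices (2) converge in $L^1$ by dominated convergence, so the propagators converge by Grönwall's inequality.

(b) Let $v=\partial_pH(q,p)$. For the pause, move with velocity $\varepsilon v$ for time $\tau$. For the kick, move with velocity $v/\varepsilon$ for time $s\varepsilon^2$. In both cases return with velocity $-v$. The return takes time $O(\varepsilon)$ and has propagator tending to $I$. The homogeneity degrees in (2) give the stated limits on the outward leg. ∎

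The next lemma is standard [13], [14]. We include a proof over the reals.

**Lemma A.2.** *Let $\mathcal G$ be a semigroup of real $d\times d$ matrices with no common invariant subspace other than $0$ and $\mathbb R^d$. If all its elements have spectral radius at most 1, it is bounded.*

*Proof.* Let $\mathcal A$ be the algebra spanned by $\mathcal G$. The kernel $\mathcal N$ of the form $\operatorname{tr}(YZ)$ on $\mathcal A$ is an ideal. Each $Y\in\mathcal N$ has $\operatorname{tr}Y^k=0$ for all $k\ge2$ and so is nilpotent. Hence $\mathcal N$ is a nilpotent ideal, and $\mathcal N\mathbb R^d$ is a proper invariant subspace. It follows that $\mathcal N=0$.

Choose a basis $Z_i$ of $\mathcal A$ from $\mathcal G$. The functions $Y\mapsto\operatorname{tr}(YZ_i)$ are linear coordinates on $\mathcal A$, and they are bounded by $d$ on $\mathcal G$. ∎

Given a norm $N$, call a matrix $Z$ *$N$-accretive* if $N(e^{-tZ}b)\le N(b)$ for all $b$ and all $t\ge0$.

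**Lemma A.3.** *Let $Y$ be a $C^1$ vector field on a Euclidean space with $v^\top Y(v)=0$. If all its Jacobians are $N$-accretive for one norm $N$, then $Y$ is linear.*

*Proof.* The flow $\phi_t$ of $-Y$ is complete and maps each closed Euclidean ball about $0$ onto itself. For $t\ge0$, its derivative is a limit of products of matrices $e^{-s\,\partial Y(v)}$ with $s\geq 0$. So $\phi_t$ is 1-Lipschitz for $N$.

A 1-Lipschitz map of a compact metric space onto itself is an isometry [17, Sec. 1.6]. Thus $\phi_t$ is a surjective $N$-isometry fixing $0$. Such a map is linear by the Mazur–Ulam theorem. Differentiate at $t=0$. ∎

**Lemma A.4.** *Let $V$ be a Euclidean space and let $\Gamma:V\times V\to V$ be symmetric and bilinear, with $v^\top\Gamma(v,v)=0$. Suppose the solution operators of $\dot b=-\Gamma(\dot x,b)$ are uniformly bounded over all loops $x(t)$ at $0$. Then $\Gamma=0$.*

*Proof.* These operators form the holonomy group of the torsion-free connection with constant Christoffel symbols $\Gamma$. A bounded group preserves an inner product, so this is the Levi-Civita connection of a Riemannian metric $h$ on $V$. Its geodesics satisfy $\ddot x=-\Gamma(\dot x,\dot x)$ and have constant Euclidean speed. Therefore $h$ is complete.

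We use three facts from [18, Ch. IV, Sec. 6 and Ch. VI, Sec. 3].

- A complete simply connected Riemannian manifold is a product of a Euclidean factor and irreducible nonflat factors.
- The identity component of its group of connection-preserving maps acts factor by factor.
- On a complete irreducible nonflat factor, every connection-preserving diffeomorphism is an isometry.

The translations of $V$ preserve the connection. Any nonflat factor would therefore carry a transitive connected abelian group of isometries. Its commuting Killing fields would give local coordinates with constant metric coefficients, a contradiction. Hence $h$ is flat.

Flatness says that the matrices $\Gamma_v=\Gamma(v,\cdot)$ commute. The commutative product $\Gamma$ is then associative. It has no nonzero idempotent, because $\Gamma(e,e)=e$ gives $|e|^2=0$. A finite-dimensional associative algebra without nonzero idempotents is nilpotent. So $\operatorname{tr}\Gamma_v^2=0$ for all $v$.

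Put $c_{ijk}=e_k^\top\Gamma(e_i,e_j)$ in an orthonormal basis. Polarizing $v^\top\Gamma(v,v)=0$ gives $c_{ijk}+c_{jki}+c_{kij}=0$. Multiply by $c_{ijk}$ and sum, using $c_{ijk}=c_{jik}$:

$$\sum_{i,j,k}c_{ijk}^2=-2\sum_{i,j,k}c_{ijk}c_{ikj}=-2\sum_i\operatorname{tr}\Gamma_{e_i}^2=0.\qquad∎$$

## Appendix B. Proofs of the Main Results

### A. Theorem IV.2 on the classification

The implication (c)⇒(a) is Proposition V.1 with $\Theta_j=I$. If (a) holds, every rhythm is stable and has exponent at most zero, which gives (b).

Now assume (b), with upper bound $\lambda$. Here $p=v$, $A=I$ and $F=f$. By Lemma A.1(a), every loop of duration $T$ satisfies

$$\rho(\Phi_\gamma)\le e^{\lambda T}.\tag{3}$$

**Step 1: a triangular form.** Choose a maximal chain

$$\mathbb R^n=W_1\supsetneq\dots\supsetneq W_{m+1}=0$$

of subspaces invariant under $K$ and under all matrices $\partial_qf(q,v)$ and $\partial_vf(q,v)$. Put $V_j=W_j\cap W_{j+1}^\perp$.

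Since $K$ is symmetric, it preserves each $V_j$. Both Jacobians of $f$ are block lower triangular, so $f_j$ depends only on $q_{\le j}$ and $v_{\le j}$. Setting $v_{>j}=0$ in $v^\top f=0$ gives $\sum_{i\le j}v_i^\top f_i=0$ for each $j$. Subtracting consecutive identities gives

$$v_j^\top f_j=0.\tag{4}$$

Fix $j$ and let $V=V_j$. Write $K$, $C(q,v)$ and $D(q,v)$ for the $j$th diagonal blocks of $K$, $\partial_qf$ and $\partial_vf$. By maximality, their only common invariant subspaces are $0$ and $V$.

The propagators are block triangular as well. The $j$th diagonal block $\Psi_\gamma$ satisfies (3) on loops and is the solution operator of

$$\dot a=b,\qquad\dot b=-(K+C)a-(\beta I+D)b.\tag{5}$$

Let $U_\gamma$ be the solution operator of $\dot b=-Db$ along $\gamma$. Suppose $C\equiv0$, and run a fixed loop $\gamma$ at $s$ times its speed. Since $D$ is HD1, the resulting loops $\gamma_s$ satisfy

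$$\Psi_{\gamma_s}\longrightarrow\operatorname{diag}(I,U_\gamma)\qquad(s\to\infty),\tag{6}$$

and their durations tend to zero.

**Step 2: $C\equiv0$, and $U_\gamma$ is bounded over the loops at each point.** Let $\mathcal G$ be the semigroup of matrices $e^{-\lambda T}\Psi_\gamma$, where $\gamma$ ranges over loops at $0$ and $T$ is the duration of $\gamma$.

*Case 1: $\mathcal G$ is irreducible on $V\oplus V$.* By Lemma A.2 it is bounded. Attaching fixed motions from $0$ to $q$ and back shows that the corresponding semigroup at any $q$ is bounded too. Its closure contains the kicks $\left(\begin{smallmatrix}I&0\\-sC(q,v)&I\end{smallmatrix}\right)$ for all $s>0$. Hence $C\equiv0$, and (6) bounds $U_\gamma$.

*Case 2: $\mathcal G$ has a proper nonzero invariant subspace $\mathcal E_0$.* Set $\mathcal E(q)=\Psi_\gamma\mathcal E_0$ for any motion $\gamma$ from $0$ to $q$. Closing two such motions by the same return shows that this is well defined. Every motion carries $\mathcal E$ at its start onto $\mathcal E$ at its end.

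Pauses and kicks preserve $\mathcal E(q)$. With the invertible matrix $X_0=\left(\begin{smallmatrix}0&I\\-K&-\beta I\end{smallmatrix}\right)$, this gives

$$X_0\mathcal E(q)=\mathcal E(q),\qquad(a,b)\in\mathcal E(q)\ \Rightarrow\ (0,C(q,v)a)\in\mathcal E(q).\tag{7}$$

Let $P(q)$ be the projection of $\mathcal E(q)$ to its first factor, and let $R(q)=\{b:(0,b)\in\mathcal E(q)\}$. By (7), $P$ is also the projection to the second factor, and

$$KP\subseteq P,\qquad CP\subseteq R\subseteq P.$$

If $(0,b)\in\mathcal E$, then $(b,-\beta b)\in\mathcal E$ and so $(b,0)\in\mathcal E$. If $(a,0)\in\mathcal E$, then $(0,Ka)\in\mathcal E$. Comparing dimensions gives

$$R=\{a:(a,0)\in\mathcal E\},\qquad KR=R.$$

Consequently both projections of $\mathcal E^\perp$ equal $R^\perp$. We now show that $P$ and $R$ are independent of $q$ and invariant under $D$.

Along any straight motion, let the columns of $\binom{\mathsf a(t)}{\mathsf b(t)}$ be solutions of (5) forming a basis of $\mathcal E$. Let $\Lambda(t)$ be the matrix of $X_0$ in this basis. Then $\dot{\mathsf a}=\mathsf b=\mathsf a\Lambda$, so the column space $P$ of $\mathsf a$ is constant. The columns of $\mathsf b$ span $P$, so those of $\dot{\mathsf b}$ lie in $P$. Equation (5) now gives $DP\subseteq P$.

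Likewise, $\mathcal E^\perp$ has a basis $\binom{\mathsf c(t)}{\mathsf d(t)}$ of solutions of the adjoint system

$$\dot{\mathsf c}=(K+C)^\top\mathsf d,\qquad\dot{\mathsf d}=-\mathsf c+(\beta I+D)^\top\mathsf d.$$

By (7), the transpose of $\left(\begin{smallmatrix}0&I\\-K-C&-\beta I\end{smallmatrix}\right)$ preserves $\mathcal E^\perp$. Its first block row shows that $(K+C)^\top\mathsf d=\mathsf c\tilde\Lambda$ for a continuous matrix $\tilde\Lambda(t)$. Hence the column space $R^\perp$ of $\mathsf c$ is constant. The second adjoint equation gives $D^\top R^\perp\subseteq R^\perp$, that is, $DR\subseteq R$.

Every state $(q,v)$ occurs on a straight motion. So $P$ and $R$ are common invariant subspaces of $K$ and of all values of $C$ and $D$. Since $\mathcal E$ is nonzero and proper, $P=V$ and $R=0$. The inclusion $CP\subseteq R$ gives $C\equiv0$.

Finally, (6) shows that $(0,U_\gamma b-b)\in\mathcal E(q)$ for every $(a,b)\in\mathcal E(q)$ and every loop at $q$. Thus $U_\gamma=I$, which completes Step 2.

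**Step 3: the block is a rotation.** Since $C\equiv0$, we can write $f_j=g(y,w,v)$, where $y=q_{<j}$ and $w=v_{<j}$, and $v$ now denotes $v_j$. Then $D=\partial_vg$. Fix $y$ and omit it from the notation.

Choose a base point with these earlier coordinates, and put $N(b)=\sup_\gamma|U_\gamma b|$ over loops at that point. By Step 2 this is a norm, and no such $U_\gamma$ increases it. We claim that

$$\sum_i(w_i,v_i)=0\quad\Longrightarrow\quad\sum_iD(w_i,v_i)\text{ is $N$-accretive}\tag{8}$$

for any finite list of velocities $(w_i,v_i)$. Indeed, the closed polygon with edges $\varepsilon(w_i,v_i)$ has $U=I-\varepsilon\sum_iD(w_i,v_i)+o(\varepsilon)$. Traverse it $\lfloor t/\varepsilon\rfloor$ times and let $\varepsilon\to0$.

We first treat $w=0$. Write $g_0(v)=g(0,v)$ and $D_0=\partial g_0$.

*The map $g_0$ is even.* The field $g_0(v)-g_0(-v)$ is orthogonal to $v$ by (4). Its Jacobian $D_0(v)+D_0(-v)$ is $N$-accretive by (8). Lemma A.3 makes the field linear. As it is also HD2, it vanishes. In particular, $D_0$ is odd.

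*The map $g_0$ is quadratic.* Fix $e\in V$ and put

$$Y(v)=g_0(v+e)-g_0(v)-g_0(e)-D_0(e)v.$$

Its Jacobian is $Z(v)=D_0(v+e)-D_0(v)-D_0(e)$. By (8) and oddness, both $Z(v)$ and $-Z(v)$ are $N$-accretive. So $Z(v)$ generates linear isometries of $N$. These isometries form a compact group, which preserves some inner product $\langle\cdot,\cdot\rangle$, and every $Z(v)$ is skew for it.

Integrating along segments gives $\langle Y(v)-Y(v'),v-v'\rangle=0$. Since $Y(0)=0$, it follows that $\langle Y(v),v'\rangle=-\langle v,Y(v')\rangle$. Hence $Y$ is linear and $Z(v)=Z(0)=0$. Thus $D_0$ is additive and continuous, so $g_0(v)=\frac12\Gamma(v,v)$ for a symmetric bilinear $\Gamma$.

*The map $g_0$ vanishes.* Apply Lemma A.4, using (4) and the bound of Step 2 for loops that move only $q_j$. This gives $g_0=0$ and $D_0=0$.

Now let $w$ be arbitrary. Expanding (4) at $v=0$ shows that $g(\pm w,0)=0$ and that $D(\pm w,0)$ is skew-symmetric. Apply (8) to the three velocities $(w,v)$, $(-w,0)$ and $(0,-v)$. It shows that the field

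$$v\longmapsto g(w,v)+D(-w,0)v$$

has $N$-accretive Jacobians. The field is orthogonal to $v$, so it is linear by Lemma A.3.

Therefore $g(y,w,v)=\Omega_j(y,w)v$, where $\Omega_j=D(y,w,0)$ is skew-symmetric. Because $g$ is HD2 and $C^1$, the matrix $\Omega_j$ is HD1 in $w$ and differentiable at $w=0$. It is therefore linear in $w$. This proves (c). ∎

### B. Theorem IV.4 on the pointwise test

Let $E$ be the pause of duration $\tau$ at $(q,p')$, and let $C=\partial_qF(q,p)$. The upper right block of $E$ is $E_{12}=\tau A(q,p')+O(\tau^2)$. Fix $\tau>0$ small enough that $\rho(E_{12}C)>0$. As $s\to\infty$,

$$\frac1s\,E\begin{pmatrix}I&0\\-sC&I\end{pmatrix}\longrightarrow\begin{pmatrix}-E_{12}C&0\\-E_{22}C&0\end{pmatrix}.$$

The spectral radius of a kick followed by this pause therefore tends to infinity with $s$. By Lemma A.1, each such product is approximated by rhythms near $q$ whose periods tend to $\tau$. Their exponents are unbounded.

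For (i), $\partial_qF=\partial^2_{qq}H$ is symmetric. Since $A\succ0$, the product $A\,\partial^2_{qq}H$ has a nonzero eigenvalue unless $\partial^2_{qq}H=0$. If this Hessian vanishes everywhere, then $H(\cdot,p)$ is affine and positive on $\mathbb R^n$ for each $p\ne0$. It is then constant, and $\mathcal L$ does not depend on position.

For (ii), openness follows from continuity of eigenvalues. For density, fix a state $(q_0,v_0)$ with $v_0\ne0$ and a skew matrix $S$ with $Sv_0\ne0$. Add the bending term $\varepsilon\,c^\top(q-q_0)\,|v|Sv$. At that state, $\operatorname{tr}(A\,\partial_qF)$ changes by $\varepsilon|v_0|\,c^\top ASv_0$. With $c=Sv_0$, the trace is nonzero for all but one value of $\varepsilon$. ∎

### C. Theorem IV.5 on non-Riemannian metrics

Choose $p_1,p_2\ne0$ so that the matrices $A_i=A(q_0,p_i)$ differ. Put

$$\Delta=A_1-A_2,\qquad Y_i=\begin{pmatrix}0&A_i\\-K&0\end{pmatrix}.$$

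Let $\mathcal S$ be the closure of the semigroup generated by the matrices $e^{tY_i}$ with $t\ge0$. Each flow $e^{tY_i}$ preserves the positive definite form $a^\top Ka+b^\top A_ib$. By recurrence in a compact group, its negative times also lie in $\mathcal S$. The Lie product formula then puts $e^{s(Y_1-Y_2)}=\left(\begin{smallmatrix}I&s\Delta\\0&I\end{smallmatrix}\right)$ in $\mathcal S$.

Let $E=e^{\tau Y_1}$, so that $E_{21}=-\tau K+O(\tau^2)$. The matrix $K\Delta$ is similar to the nonzero symmetric matrix $K^{1/2}\Delta K^{1/2}$. Hence $\rho(E_{21}\Delta)>0$ for small $\tau>0$, and

$$s^{-1}\rho\big(Ee^{s(Y_1-Y_2)}\big)\longrightarrow\rho(E_{21}\Delta)>0.$$

Some finite product of matrices $e^{tY_i}$ with $t>0$ therefore has spectral radius greater than 1. By continuity, so does the corresponding product of damped pauses for all $\beta$ below some $\beta_0>0$.

Fix such a $\beta$. Apply Lemma A.1 to the unbent fabric with the position-independent energy $\mathcal L(q_0,\cdot)$. This gives a rhythm $\gamma(t)$ of positive exponent for that fabric.

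In the original fabric, consider the rhythms $q_0+\varepsilon\gamma(t)$. As $\varepsilon\to0$, the HD1 and HD2 blocks of (2) tend uniformly to zero. The block $A$ tends uniformly to its value along $\gamma$ in the position-independent fabric. So the exponent is positive for small $\varepsilon$. Substitution in (1) shows that the force is $Kq_0+O(\varepsilon)$. ∎

### D. Proposition V.1 on cascades

The unforced equations are HD2 and conserve each $|\nu_j|^2$. They therefore differ from the Euler–Lagrange equations by a bending term. Since $M^{-1}=\operatorname{diag}(\Theta_j\Theta_j^\top)$, the driven system is

$$\dot q_j=\Theta_j\nu_j,\qquad\dot\nu_j=-(\beta I+\Omega_j)\nu_j+\Theta_j^\top(u_j-Kq_j).\tag{9}$$

Each block is linear once the earlier blocks are given, so all solutions exist for all time.

Suppose inductively that the earlier blocks approach a fixed $T$-periodic solution from every initial state. Evaluate the coefficients of (9) on that solution. The homogeneous equation satisfies

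$$\tfrac12\tfrac d{dt}\big(q_j^\top Kq_j+|\nu_j|^2\big)=-\beta|\nu_j|^2.$$

If no energy is lost over a period, then $\nu_j\equiv0$, which forces $\Theta_j^\top Kq_j=0$ and $q_j=0$. The homogeneous period map is thus a strict contraction in the energy norm. The periodic linear system is exponentially stable and has a unique $T$-periodic forced solution.

Along any actual trajectory, the coefficients and inhomogeneous term of (9) differ from the periodic ones by $o(1)$. Exponential stability then implies that block $j$ approaches this periodic solution. This completes the induction and proves global attraction.

At the periodic solution, the Jacobian of the full period map is block triangular. Its diagonal blocks are the contractions just found, so the solution is also Lyapunov stable. ∎

### E. Theorem VI.1(i) on the force bound

With $\omega=\kappa=1$, we have $\dot v=-f-q-2v+u$ and $|u|\le\delta=1/20$. Euler's identity $2f=(\partial_vf)v$ gives $|f|\le|v|^2/2$. Define

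$$S=\sqrt{1+|q|^2}-1,\qquad\sigma=\partial S,\qquad r^2=|q|^2+|v|^2,\qquad G=\tfrac12r^2+\tfrac12\sigma^\top v+S.$$

We have $|\sigma|\le\min(1,|q|)$, $\|\partial\sigma\|\le1$ and $0\le S\le|q|^2/2$. Hence

$$\max\left(\tfrac14r^2,\tfrac38|v|^2\right)\le G\le\tfrac54r^2.$$

Differentiate, and use $\delta|v|\le\frac14|v|^2+\delta^2$ and $2\delta|\sigma|\le\sigma^\top q+\delta^2$:

$$\begin{aligned}\dot G&=-2|v|^2+u^\top v+\tfrac12\big(v^\top(\partial\sigma)v-\sigma^\top f-\sigma^\top q+\sigma^\top u\big)\\&\le-|v|^2-\tfrac14\sigma^\top q+\tfrac54\delta^2\;\le\;-\frac{r^2}{4\sqrt{1+r^2}}+\frac1{320}.\end{aligned}$$

Where $G\ge3/128$ we have $r^2\ge3/160$, and so $\dot G<-\frac1{250}+\frac1{320}<0$. Every solution therefore enters the compact set $\mathcal B=\{G\le3/128\}$ and stays there. On $\mathcal B$ we have $|v|\le1/4$.

Let $(a,b)$ be the difference of two solutions in $\mathcal B$. Integrating along the segment between them, their bending terms differ by $\bar Ca+\bar Db$, where $\|\bar C\|\le1/16$ and $\|\bar D\|\le1/4$. With $c=a+b$,

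$$\dot a=-a+c,\qquad\dot c=-c-\bar Ca-\bar D(c-a).$$

Thus $W=|a|^2+|c|^2$ satisfies

$$\dot W\le\left(-1+\tfrac5{16}+\tfrac12\right)W=-\tfrac3{16}W.$$

The period map is therefore a contraction of $\mathcal B$. Its fixed point gives a periodic solution that attracts every solution. This solution lies in the interior of $\mathcal B$, because $\dot G<0$ on the boundary, so it is Lyapunov stable. ∎
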